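\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Network Formation: Degrees and Shapes of Pairwise Nash Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Degrees and Shapes of Pairwise Nash Topologies}
\institute{}
\maketitle

\begin{abstract}
In the network formation game of \`Alvarez and Fern\`andez, the stable topologies for a connected traffic graph are the trees in which every node exchanges traffic with each of its branches. We ask which trees can occur.
We characterize the degree vectors of stable trees by a Hall-type condition. They form a translate of the set of integer bases of a polymatroid, so a stable tree within given degree bounds can be found in polynomial time whenever one exists.
We then extend the Gy\H{o}ri--Lov\'asz theorem and $st$-numberings to arbitrary trees. Together with a recent theorem of Liu and Ning, this shows that every tree with $n$ nodes and $k$ leaves is isomorphic to a stable topology of every $k$-connected traffic graph with $n$ nodes and minimum degree at least $\lfloor 5k/2\rfloor-3$. Connectivity $k-1$ is not enough, however large the minimum degree, and connectivity $2k-2$ is enough with no further assumption.
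For unrestricted traffic, deciding whether a given tree occurs is NP-complete, even for trees with three leaves.
\end{abstract}

\section{Introduction}

When a communication network is built by its own users, a designer cannot impose a topology on them. At most the designer can propose one that nobody wishes to change. The proposal usually has to meet other requirements too: each node has a limited number of ports, or the network must follow a given layout. It is then natural to ask how much freedom stability leaves.

Formation games have been studied both with unilateral link creation~\cite{Fab} and with links that need the consent of both ends~\cite{JW}. Arcaute, Johari and Mannor~\cite{AJM} considered bilateral contracts under all-to-all traffic. There the stable topologies are all the trees, so stability puts no further constraint on degrees or shape. \`Alvarez and Fern\`andez~\cite{AF} allowed any traffic matrix and characterized the pairwise Nash topologies. They noted that every spanning tree of the traffic graph is stable, and that other stable trees can exist. They also proved that deciding whether some stable topology meets a bound on the social cost is NP-complete.

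The additional trees matter. If the traffic graph is $K_{2,n-2}$, every spanning tree has a node of degree at least $(n-1)/2$. Yet any path through all the nodes, with the two nodes of the small side at its ends, is stable. In this paper we fix a connected traffic graph on $n$ nodes and consider two questions which, as far as we know, have not been raised:\\
1. Which degrees can the players have simultaneously in a stable topology?\\
2. Which trees are isomorphic to a stable topology?

Our first contribution is a complete answer to the first question. The degree vector $d$ of a tree is also that of a stable tree if and only if
\[
\sum_{v\in X}(d(v)-1)\le |N[X]|-2
\]
for every nonempty set $X$ of players, where $N[X]$ is the closed neighbourhood of $X$ in the traffic graph. We derive this from a Hall-type theorem for set systems. That theorem contains the $st$-numbering theorem of Lempel, Even and Cederbaum~\cite{LEC}, its directed version (see Cheriyan and Reif~\cite{CR}), and the theorem of Dress and Steel on distinct medians~\cite{DS}, which is the closest earlier result we know. It follows that, for $2\le k<n$, the traffic graph is $k$-connected exactly when every degree vector of a tree with at most $k$ leaves occurs in equilibrium. A different, geometric, extension of $st$-numberings to $k$-connectivity is due to Linial, Lov\'asz and Wigderson~\cite{LLW}.

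Our second contribution concerns shapes. Gy\H{o}ri~\cite{Gy} and Lov\'asz~\cite{Lo} proved that a $k$-connected graph splits into $k$ connected parts with prescribed roots and sizes; a polynomial algorithm was found recently~\cite{HJKM}. In our terms their theorem lays the graph out on a subdivided star, while an $st$-numbering lays it out on a path. We prove the corresponding statement for every tree with $k$ leaves, under the same connectivity assumption, although up to $2k-3$ sizes are now prescribed. We deduce that an $n$-node tree with $k$ leaves occurs in equilibrium whenever the traffic graph is $(2k-2)$-connected. Connectivity $k$ suffices if the tree is a subdivided star or, using a theorem of Liu and Ning~\cite{LN}, if the minimum degree is at least $\lfloor 5k/2\rfloor-3$. In these two statements $k$ cannot be lowered. We do not know whether connectivity $k$ always suffices.

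Our third contribution is computational. Bounds on the degrees, and separable convex costs of the degrees, can be handled in polynomial time over the stable trees. Over the spanning trees of the traffic graph the same problem contains Hamiltonian path. Prescribing the whole shape is NP-complete, already with three leaves.

Section~\ref{s:game} recalls the game. Sections~\ref{s:deg} and~\ref{s:shape} treat degrees and shapes, and Section~\ref{s:comp} the computational questions. Some shorter proofs are collected in the appendices.

\section{The Formation Game}\label{s:game}

The players form a set $V$ of $n$ nodes, and node $i$ has $t_{ij}\ge0$ units of traffic for node $j$. Two distinct nodes are \emph{participants} of each other if $t_{ij}+t_{ji}>0$. These pairs are the edges of the \emph{traffic graph} $H$, which is called $G_T$ in~\cite{AF}. Any two nodes can create a link by signing a contract, which carries a payment between them, and either of them can cancel it. A node pays for its links, for the traffic it routes, and for being disconnected from participants; reaching more participants outweighs the other terms. A configuration is a pairwise Nash equilibrium if no node gains by cancelling contracts and no pair agrees to add one. A graph $G$ on $V$ is a \emph{pairwise Nash equilibrium topology}, or simply an \emph{equilibrium}, if this holds for all contracts that produce $G$, with one contract per link and arbitrary payments.

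All that we use about the game is the next theorem. If $v$ is a node of a forest, the \emph{branches at $v$} are the components obtained by deleting $v$ from its own tree.

\begin{theorem}[{\cite[Theorem 1]{AF}}]\label{t:AF}
A graph $G$ on $V$ is an equilibrium if and only if it is a forest, it connects every node to all its participants, and for every node $v$ each branch at $v$ contains a participant of $v$.
\end{theorem}

We write $N[v]$ for the set formed by $v$ and its participants, and $N[X]=\bigcup_{v\in X}N[v]$. A set of nodes is \emph{connected} in a graph if it induces a connected subgraph. A graph is \emph{$k$-connected} if it has more than $k$ nodes and deleting fewer than $k$ of them leaves it connected. The minimum degree of $H$ is $\delta(H)$.

\begin{lemma}\label{l:conn}
Every branch and every component of an equilibrium is connected in $H$.
\end{lemma}
\begin{proof}
Let $C$ be a branch at $u$, and let $v\in C$ be the node linked to $u$. Then $C$ consists of $v$ and of the branches at $v$ that avoid $u$. Each of these contains a participant of $v$ and, by induction on the size, is connected in $H$. Hence so is $C$. A component consists of a node and all the branches at it, so the same argument applies.
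\qed
\end{proof}

Thus an equilibrium has the same components as $H$, and they can be treated separately. \emph{From now on $H$ is connected and $n\ge2$.} The equilibria are then the trees on $V$ in which, for every $v$, the set $N[v]$ meets all the branches at $v$. At a leaf this condition always holds.

\section{Pairwise Nash Degrees}\label{s:deg}

A \emph{tree vector} is a map $d:V\to\{1,2,\dots\}$ with sum $2n-2$. These are the degree vectors of the trees on $V$. The following theorem says which of them are compatible with stability.

\begin{theorem}\label{t:deg}
Let $H$ be connected. A tree vector $d$ is the degree vector of an equilibrium if and only if
\begin{equation}\label{e:deg}
\sum_{v\in X}(d(v)-1)\le |N[X]|-2\qquad\text{for every nonempty }X\subseteq V.
\end{equation}
In polynomial time one can test this condition and, if it holds, construct such an equilibrium.
\end{theorem}

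The idea of the proof is to choose a future leaf, merge it into a suitable node, and recurse. The work lies in showing that a suitable node exists. It is convenient to argue with arbitrary sets in place of the neighbourhoods.

\begin{definition}
A \emph{demand system} on a finite nonempty set $V$ assigns to each $v\in V$ an integer $a(v)\ge0$ and a set $A_v\subseteq V$ with $v\in A_v$. Put $P=\{v:a(v)>0\}$, $a(X)=\sum_{v\in X}a(v)$ and $A(X)=\bigcup_{v\in X}A_v$. A tree on $V$ \emph{serves} the system if, for every $v\in P$, the set $A_v$ meets at least $a(v)+1$ branches at $v$.
\end{definition}

\begin{theorem}\label{t:hall}
A demand system is served by some tree if and only if
\begin{equation}\label{e:hall}
|A(X)|\ge a(X)+2\qquad\text{for every nonempty }X\subseteq P.
\end{equation}
In polynomial time one can test this condition and, if it holds, construct such a tree.
\end{theorem}

In the next two lemmas we assume~\eqref{e:hall}. A nonempty set $X\subseteq P$ is \emph{tight} if $|A(X)|=a(X)+2$. The first lemma is a standard uncrossing argument; compare~\cite[Lemma 1.2]{DS}.

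\begin{lemma}\label{l:uncross}
Let $X$ and $Y$ be tight and let $I=A(X)\cap A(Y)$.\\
(a) If $|I|\ge2$, then $X\cup Y$ is tight.\\
(b) If $|I|\ge3$, then $X\cap Y$ is nonempty and tight, and $A(X\cap Y)=I$.
\end{lemma}
\begin{proof}
We have $|A(X\cup Y)|=a(X\cup Y)+a(X\cap Y)+4-|I|$. So~\eqref{e:hall} gives
\[
|I|\le a(X\cap Y)+2,
\]
with equality exactly when $X\cup Y$ is tight. If $X\cap Y=\emptyset$, this proves (a) and shows that the hypothesis of (b) fails. Otherwise $a(X\cap Y)+2\le|A(X\cap Y)|\le|I|$. Then equality holds throughout, which gives both conclusions.
\qed
\end{proof}

Fix $t\in V\setminus P$ and let $C=\{v\in P:t\in A_v\}$. A \emph{blocker} of $v\in C$ is a tight set $X$ with $v\notin X$ and $t,v\in A(X)$. Blockers are what can prevent us from merging $t$ into $v$.

\begin{lemma}\label{l:safe}
If $C\ne\emptyset$, then some node of $C$ has no blocker.
\end{lemma}
\begin{proof}
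Suppose that every $v\in C$ has a blocker. By Lemma~\ref{l:uncross}(a), the union $B_v$ of all the blockers of $v$ is a blocker of $v$. Choose $v\in C$ with $|B_v|$ minimum, and let $Y$ be an inclusion-minimal blocker of $v$. Since $t\in A(Y)$, there is $u\in Y\cap C$. The nodes $t,u,v$ are distinct and all lie in $A(Y)$. Also $t,u\in A(B_u)$ and $u\notin B_u$. There are two cases.\\
(i) $v\in B_u$. Then $t,u,v\in A(Y)\cap A(B_u)$. By Lemma~\ref{l:uncross}(b), $Y\cap B_u$ is a blocker of $v$. It does not contain $u$, which contradicts the minimality of $Y$.\\
(ii) $v\notin B_u$. By Lemma~\ref{l:uncross}(a), $Y\cup B_u$ is tight, so it is a blocker of $v$. Hence $B_u\cup\{u\}\subseteq B_v$, which contradicts the choice of $v$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:hall}]
\emph{Necessity.} Let $G$ serve the system, let $\emptyset\ne X\subseteq P$, and let $G_X$ be the smallest subtree of $G$ containing $A(X)$. Each $v\in X$ has degree at least $a(v)+1\ge2$ in $G_X$. The number of leaves of $G_X$ is $2$ plus the sum of $\deg_{G_X}(w)-2$ over its inner nodes $w$, so it is at least $2+a(X)-|X|$. All these leaves lie in $A(X)\setminus X$. Since $X\subseteq A(X)$, we get~\eqref{e:hall}.

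\emph{Sufficiency.} We use induction on $|V|$. If $P=\emptyset$, every tree serves the system. Otherwise $|P|\le a(P)\le|V|-2$, so we can fix $t\notin P$ and define $C$ as above. If $C=\emptyset$, we apply induction to $V\setminus\{t\}$, deleting $t$ from all the sets, and attach $t$ anywhere as a leaf.

If $C\neq\emptyset$, take $v\in C$ with no blocker. Define a system on $V\setminus\{t\}$ as follows. The set $A'_u$ is obtained from $A_u$ by replacing $t$, if present, by $v$. We put $a'(v)=a(v)-1$ and keep the other demands. Let $X$ be a nonempty set of nodes with positive new demand. Then $|A'(X)|=|A(X)|$, except when $t,v\in A(X)$, in which case $|A'(X)|=|A(X)|-1$. In the exceptional case either $v\in X$, and then $a'(X)=a(X)-1$, or $v\notin X$, and then $X$ is not tight. So the new system satisfies~\eqref{e:hall}, and some tree $G'$ serves it.

Let $G=G'+tv$. For $u\in P\setminus\{v\}$, the branches of $G$ at $u$ are those of $G'$, with $t$ added to the one containing $v$. Hence $A_u$ meets at least $a(u)+1$ of them. The set $A'_v=A_v\setminus\{t\}$ meets at least $a(v)$ branches of $G'$ at $v$. For $a(v)\ge2$ this holds because $G'$ serves the new system, and for $a(v)=1$ because $|A_v|\ge3$. In $G$ the set $A_v$ also meets the new branch $\{t\}$. Thus $G$ serves the system.

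\emph{Algorithm.} If $P\ne\emptyset$ and $a(P)>|V|-2$, we reject. Otherwise, for each $w\in P$, form a bipartite graph with $V$ on one side. On the other side put $a(u)$ copies of each $u\in P$ and two more copies of $w$, and join every copy of $u$ to $A_u$. By Hall's theorem, \eqref{e:hall} holds if and only if each of these graphs has a matching that covers all the copies. To build the tree we follow the induction, trying the nodes $v\in C$ until the new system passes this test. The passage from $G'$ to $G$ is valid for any such $v$. At most $|V|^2$ tests are made.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:deg}]
Take $A_v=N[v]$ and $a(v)=d(v)-1$. Condition~\eqref{e:deg} implies~\eqref{e:hall}. Conversely, \eqref{e:hall} for $X\cap P$ implies~\eqref{e:deg} for $X$; and if $X\cap P=\emptyset$, then~\eqref{e:deg} holds because $H$ has no isolated node.

An equilibrium with degree vector $d$ serves the system. Now let $G$ be any tree that serves it. Then $\deg_G(v)\ge d(v)$ for every $v$. Both sides sum to $2n-2$, so equality holds everywhere. Therefore $N[v]$ meets all the branches at every inner node $v$, and $G$ is an equilibrium. The result follows from Theorem~\ref{t:hall}.
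\qed
\end{proof}

Two special cases of Theorem~\ref{t:hall} are known. First, let $A_v$ be the closed out-neighbourhood of $v$ in a digraph, and let $a(v)=1$ except that $a(s)=a(t)=0$. A serving tree is then a path from $s$ to $t$ on which every other node has an out-neighbour on each side. This is an $st$-numbering~\cite{LEC,CR}. Second, given a family of triples, add a new element $v_\tau$ for each triple $\tau$, with $A_{v_\tau}=\tau\cup\{v_\tau\}$ and $a(v_\tau)=2$, and give demand $0$ to the old elements. Condition~\eqref{e:hall} says that any $j\ge1$ triples cover at least $j+2$ elements. In a serving tree $v_\tau$ is the median of $\tau$, so the triples have distinct medians, as in~\cite{DS}.

Theorem~\ref{t:deg} also shows that the equilibrium degrees determine the connectivity of the traffic graph.

\begin{corollary}\label{c:conn}
Let $2\le k<n$. The connected graph $H$ is $k$-connected if and only if every tree vector with at most $k$ entries equal to $1$ is the degree vector of an equilibrium.
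\end{corollary}

\section{Pairwise Nash Shapes}\label{s:shape}

We now prescribe the whole topology up to isomorphism. Let $S$ be a tree. We call its vertices \emph{positions}, to distinguish them from the nodes that will be placed on them. A \emph{fork} is a position of degree at least $3$, and a \emph{leg} is a branch at a fork that contains no fork. A tree with $k\ge2$ leaves has at most $k-2$ forks.

\begin{theorem}\label{t:shape}
Let $S$ be a tree with $n$ positions, $k\ge2$ leaves and $b$ forks. Then $H$ has an equilibrium isomorphic to $S$ in each of the following cases:\\
1. $H$ is $k$-connected and $\delta(H)\ge\lfloor3k/2\rfloor+b-1$.\\
2. $H$ is $(k+b)$-connected.\\
3. $H$ is $k$-connected and $b\le1$.
\end{theorem}

The bounds in the introduction follow from $b\le k-2$. The connectivity in cases 1 and 3 is the best possible.

\begin{proposition}\label{p:sharp}
For all $k\ge2$ and $q\ge1$ there are a $(k-1)$-connected traffic graph with minimum degree at least $q$, and a tree of the same order with $k$ leaves and at most one fork, such that no equilibrium is isomorphic to the tree.
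\end{proposition}

The main step towards Theorem~\ref{t:shape} is a layout theorem in which the forks are left empty. It needs no assumption beyond $k$-connectivity, and the nodes at the leaves can be prescribed.

\begin{theorem}\label{t:layout}
Let $F$ be a $k$-connected graph, $k\ge2$, and let $t_1,\dots,t_k$ be distinct nodes of $F$. Let $S$ be a tree with leaves $\ell_1,\dots,\ell_k$ and with exactly $|V(F)|$ positions that are not forks. Then the nodes of $F$ can be placed bijectively on these positions, with $t_i$ on $\ell_i$, so that the node on any position $p$ of degree two has an $F$-neighbour in each of the two branches at $p$.
\end{theorem}

If $S$ is a path, this is again the $st$-numbering theorem. If $S$ has one fork, the nodes on each leg form a connected set, and we recover the following classical theorem, which is also the starting point of our proof.

\begin{theorem}[Gy\H{o}ri~\cite{Gy}, Lov\'asz~\cite{Lo}]\label{t:GL}
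Let $F$ be $k$-connected, let $t_1,\dots,t_k$ be distinct nodes, and let $m_1,\dots,m_k$ be positive integers with sum $|V(F)|$. Then $V(F)$ has a partition into connected sets $V_1,\dots,V_k$ with $t_i\in V_i$ and $|V_i|=m_i$.
\end{theorem}

We shall root $S$ and fill it from the top, maintaining a connected partition of the set $D$ of nodes reserved for each subtree. At a position of degree two we must release a node of $D$ that has a neighbour outside $D$. The difficulty is that $F[D]$ may be poorly connected, while the nodes outside $D$ can no longer be moved.

\begin{definition}
Fix distinct roots $t_1,\dots,t_j$ and positive sizes $m_1,\dots,m_j$. A \emph{packing} of $D\subseteq V(F)$ is a family of disjoint connected sets $V_1,\dots,V_j\subseteq D$ with $t_i\in V_i$ and $|V_i|=m_i$. A node of $D$ is a \emph{boundary node} if it has a neighbour outside $D$.
\end{definition}

The proof of the next lemma is Gy\H{o}ri's exchange argument recast as an induction; the word reservoir comes from the exposition of Hoyer and Thomas~\cite{HT}. What matters for us is that all the exchanges take place inside $D$.

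\begin{lemma}\label{l:release}
Let $F$ be $(j+1)$-connected and let $D\subsetneq V(F)$ satisfy $m_1+\dots+m_j<|D|$. If $D$ has a packing, then it has a packing that leaves some boundary node uncovered.
\end{lemma}
\begin{proof}
Take a counterexample with $|D|$ minimum, over all choices of roots and sizes. The graph $F-\{t_1,\dots,t_j\}$ is connected and has nodes both inside and outside $D$. So some boundary node $w$ is not a root. Every packing covers $w$. If $w\in V_i$, define the \emph{reservoir} of the packing to be the component of $F[V_i\setminus\{w\}]$ that contains $t_i$. Choose a packing whose reservoir $R$ is as large as possible, and number the sets so that $w\in V_1$.

The set $V_1\setminus R$ is connected and contains $w$. Hence $(V_1\setminus R,V_2,\dots,V_j)$ is a packing of $D\setminus R$, with roots $w,t_2,\dots,t_j$ and sizes $m_1-|R|,m_2,\dots,m_j$. It does not cover $D\setminus R$, and $R\ne\emptyset$. By the minimality of $D$, there is a packing $(U_1,\dots,U_j)$ of $D\setminus R$, with these roots and sizes, that misses a boundary node $x$ of $D\setminus R$.

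Since $w$ has a neighbour in $R$, the family $(R\cup U_1,U_2,\dots,U_j)$ is a packing of $D$ with the original roots and sizes. It misses $x$, so $x$ has no neighbour outside $D$. Therefore $x$ has a neighbour in $R$. There are two cases.\\
(i) $U_1=\{w\}$. Then $(R\cup\{x\},U_2,\dots,U_j)$ is a packing of $D$ that misses $w$, a contradiction.\\
(ii) $|U_1|\ge2$. Let $y\ne w$ be a leaf of a spanning tree of $F[U_1]$. Then
\[
\bigl(R\cup\{x\}\cup(U_1\setminus\{y\}),\,U_2,\dots,U_j\bigr)
\]
is a packing of $D$ whose reservoir contains $R\cup\{x\}$. This contradicts the choice of $R$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:layout}]
Root $S$ at $\ell_k$. For a position $p\ne\ell_k$, let $S_p$ be the subtree formed by $p$ and its descendants, and let $I(p)=\{i:\ell_i\in S_p\}\subseteq\{1,\dots,k-1\}$. For each position $q$ of degree two, fix any index $\lambda(q)\in I(q)$. For $i\in I(p)$ put
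\[
m_i(p)=1+|\{q\in S_p: q\text{ has degree two in $S$ and }\lambda(q)=i\}|.
\]
The sum of these numbers over $I(p)$ is the number of positions of $S_p$ that are not forks. Say that $D\subseteq V(F)\setminus\{t_k\}$ \emph{fits} $p$ if it has a partition into connected sets $V_i$, $i\in I(p)$, with $t_i\in V_i$ and $|V_i|=m_i(p)$.

\smallskip\noindent
\emph{Claim.} If $D$ fits $p$, then $D$ can be placed bijectively on the non-fork positions of $S_p$, with $t_i$ on $\ell_i$ for $i\in I(p)$, so that the node on each position $q\in S_p$ of degree two has one neighbour placed in $S_q-q$ and one neighbour not placed in $S_q$.

\smallskip\noindent
We prove the claim by induction on the size of $S_p$.\\
(a) $p$ is a leaf $\ell_i$. Then $D=\{t_i\}$ and there is nothing to prove.\\
(b) $p$ is a fork. The sets $I(p')$, for the children $p'$ of $p$, partition $I(p)$, and $m_i(p')=m_i(p)$ for $i\in I(p')$. So $\bigcup_{i\in I(p')}V_i$ fits $p'$, and we apply induction to each child.\\
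(c) $p$ has degree two. Let $p'$ be its child and let $h=\lambda(p)$. Then $I(p')=I(p)$, $m_h(p')=m_h(p)-1\ge1$, and the other sizes are unchanged. Delete from $V_h$ a leaf, other than $t_h$, of a spanning tree of $F[V_h]$. This gives a packing of $D$ with sizes $m_i(p')$, whose sum is $|D|-1$. We have $|I(p)|+1\le k$ and $t_k\notin D$. So Lemma~\ref{l:release} provides a boundary node $x$ of $D$ such that $D\setminus\{x\}$ fits $p'$. Place $x$ on $p$, and place $D\setminus\{x\}$ on $S_{p'}$ by induction. The node $x$ has a neighbour outside $D$. It is not a root of the packing, so in the original partition of $D$ it lay in a connected set with at least two nodes. Hence it also has a neighbour in $D\setminus\{x\}$. This proves the claim.

\smallskip
Let $p_0$ be the child of $\ell_k$. By Theorem~\ref{t:GL}, with sizes $m_1(p_0),\dots,m_{k-1}(p_0),1$, the set $V(F)\setminus\{t_k\}$ fits $p_0$. Apply the claim and put $t_k$ on $\ell_k$. The two branches at a position $q$ of degree two are $S_q-q$ and $S-S_q$, so the placement is as required.
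\qed
\end{proof}

It remains to fill the forks. For case 3 we use the theorem of Halin~\cite{Ha} that every edge-minimal $k$-connected graph has a node of degree $k$. For case 1 we use the following recent result, which was conjectured by Mader.

\begin{theorem}[{Liu and Ning~\cite[Theorem 1.1]{LN}}]\label{t:LN}
Let $k\ge2$ and let $K$ be a tree with $b\ge1$ vertices. Every $k$-connected graph with minimum degree at least $\lfloor3k/2\rfloor+b-1$ has a subgraph isomorphic to $K$ such that deleting its nodes leaves a $k$-connected graph.
\end{theorem}

\begin{proof}[of Theorem~\ref{t:shape}]
If $b=0$, apply Theorem~\ref{t:layout} with $F=H$. So let $b\ge1$.

\emph{Cases 1 and 2.} Let $K$ be the tree on the forks of $S$ in which two forks are adjacent when the path between them contains no other fork. There is a copy of $K$ in $H$, on a node set $B$, such that $H-B$ is $k$-connected. In case 1 this is Theorem~\ref{t:LN}. In case 2 we embed $K$ greedily, using $\delta(H)\ge k+b$, and any copy will do. Place the nodes of $B$ on the corresponding forks.

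In both cases $\delta(H)\ge k+b-1$, so every node of $B$ has at least $k$ neighbours outside $B$. We can thus choose distinct nodes $t_1,\dots,t_k\notin B$ such that $t_i$ is adjacent to the node on the fork nearest to the leaf $\ell_i$. Place the nodes of $F=H-B$ by Theorem~\ref{t:layout}. This turns $S$ into a tree on $V$.

Every node of degree two has a participant in both its branches. Now consider a branch at a fork $p$. If it is a leg, it ends at some $t_i$, which is a participant of the node on $p$. Otherwise it contains a neighbour of $p$ in $K$, and the node placed there is again a participant. So the tree is an equilibrium.

\emph{Case 3.} Here $b=1$. If $n=k+1$, then $H$ is complete and every tree is an equilibrium. Otherwise take an edge-minimal $k$-connected spanning subgraph $H_0$ of $H$. By Halin's theorem it has a node $z$ with exactly $k$ neighbours $t_1,\dots,t_k$. Let $F$ be obtained from $H_0-z$ by making the $t_i$ pairwise adjacent.

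The graph $F$ is $k$-connected. Indeed, it has more than $k$ nodes. If $F-Z$ were disconnected with $|Z|<k$, then some component would contain no $t_i$, and $Z$ would separate that component from $z$ in $H_0$. Place $F$ by Theorem~\ref{t:layout} and put $z$ on the fork. The added edges only join nodes placed on leaves, so every node of degree two has a participant in both its branches. Each branch at $z$ contains one of the $t_i$. So the tree is an equilibrium.
\qed
\end{proof}

Theorem~\ref{t:LN} is at present a preprint, and it is used only in case 1. Liu, Ying and Hong~\cite{LYH} published the same conclusion for minimum degree $3k+4b-6$. With their theorem, the proof above gives case 1 for $b\ge1$ under that degree bound. We leave open whether the degree assumption in case 1 can be removed. By Corollary~\ref{c:conn}, the degrees of $S$ alone cannot be an obstruction.

\section{Efficiency and Complexity}\label{s:comp}

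We turn to the problem of selecting an equilibrium. Minimizing the social cost, which includes routing, is NP-hard~\cite{AF}. Degree bounds and convex degree costs behave much better, because of the following structure.

An \emph{integer polymatroid} on $V$ is given by a nondecreasing submodular function $\rho:2^V\to\mathbb Z$ with $\rho(\emptyset)=0$. A vector $a\in\mathbb Z_{\ge0}^V$ is \emph{independent} if $a(X)\le\rho(X)$ for all $X$, and it is a \emph{base} if moreover $a(V)=\rho(V)$. For our traffic graph put $\rho(\emptyset)=0$ and
\[
\rho(X)=\min\Bigl\{\sum_{i=1}^r\bigl(|N[X_i]|-2\bigr):X_1,\dots,X_r\text{ are nonempty and partition }X\Bigr\}.
\]

\begin{proposition}\label{p:poly}
If $H$ is connected, then $\rho$ defines an integer polymatroid with $\rho(V)=n-2$. Its bases are exactly the vectors $(\deg_G(v)-1)_{v\in V}$, where $G$ is an equilibrium.
\end{proposition}

Suppose that each node $v$ comes with integer bounds $1\le l(v)\le u(v)\le n-1$ and with a convex cost $\pi_v:\{1,\dots,n-1\}\to\mathbb Q$, given by a table. These data only serve to choose among the equilibria; the game is unchanged.

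\begin{theorem}\label{t:opt}
Let $H$ be connected. There is an equilibrium $G$ with $l(v)\le\deg_G(v)\le u(v)$ for all $v$ if and only if, for every $X\subseteq V$,
\[
\sum_{v\in X}(l(v)-1)\le\rho(X)\qquad\text{and}\qquad\rho(X)+\sum_{v\notin X}(u(v)-1)\ge n-2 .
\]
In polynomial time one can decide this and find, among these equilibria, one that minimizes $\sum_v\pi_v(\deg_G(v))$.
\end{theorem}

In particular, if one equilibrium meets the lower bounds and another meets the upper bounds, then some equilibrium meets both.

Finally we consider the shape problem with no assumption of high connectivity.\\
\textsc{Equilibrium Shape}: Given a connected traffic graph $H$ and a tree $S$, \emph{decide} whether some equilibrium is isomorphic to $S$.

When $S$ has two leaves, Theorem~\ref{t:opt} solves the problem in polynomial time, by bounding all degrees by $2$. One more leaf makes it hard.

\begin{theorem}\label{t:np}
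\textsc{Equilibrium Shape} is NP-complete, even when $S$ has exactly three leaves.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AF} \`Alvarez, C., Fern\`andez, A.: Network formation: heterogeneous traffic, bilateral contracting and myopic dynamics. arXiv:1203.5715 (2012)

\bibitem{AJM} Arcaute, E., Johari, R., Mannor, S.: Network formation: bilateral contracting and myopic dynamics. IEEE Trans. Automat. Control 54, 1765--1778 (2009)

\bibitem{CR} Cheriyan, J., Reif, J.H.: Directed $s$-$t$ numberings, rubber bands, and testing digraph $k$-vertex connectivity. Combinatorica 14, 435--451 (1994)

\bibitem{DS} Dress, A., Steel, M.: A Hall-type theorem for triplet set systems based on medians in trees. Appl. Math. Lett. 22, 1789--1792 (2009)

\bibitem{DF} Dyer, M.E., Frieze, A.M.: On the complexity of partitioning graphs into connected subgraphs. Discrete Appl. Math. 10, 139--153 (1985)

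\bibitem{Fab} Fabrikant, A., Luthra, A., Maneva, E., Papadimitriou, C.H., Shenker, S.: On a network creation game. In: Proc. PODC, pp. 347--351 (2003)

\bibitem{Gy} Gy\H{o}ri, E.: On division of graphs to connected subgraphs. In: Combinatorics (Keszthely, 1976), Colloq. Math. Soc. J\'anos Bolyai 18, pp. 485--494

\bibitem{HJKM} Hajiaghayi, M.T., JafariRaviz, M., Kaviani, A., Mohammadkhani, S.: Breaking the exponential barrier: the first polynomial-time algorithm for the Gy\H{o}ri--Lov\'asz theorem. arXiv:2608.30945 (2026)

\bibitem{Ha} Halin, R.: A theorem on $n$-connected graphs. J. Combin. Theory 7, 150--154 (1969)

\bibitem{HT} Hoyer, A., Thomas, R.: The Gy\H{o}ri--Lov\'asz theorem. arXiv:1605.01474 (2016)

\bibitem{JW} Jackson, M.O., Wolinsky, A.: A strategic model of social and economic networks. J. Econom. Theory 71, 44--74 (1996)

\bibitem{LEC} Lempel, A., Even, S., Cederbaum, I.: An algorithm for planarity testing of graphs. In: Theory of Graphs (Rome, 1966), pp. 215--232. Gordon and Breach (1967)

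\bibitem{LLW} Linial, N., Lov\'asz, L., Wigderson, A.: Rubber bands, convex embeddings and graph connectivity. Combinatorica 8, 91--102 (1988)

\bibitem{LN} Liu, Q., Ning, B.: Mader's conjecture on connectivity-keeping trees. arXiv:2612.25870 (2026)

\bibitem{LYH} Liu, Q., Ying, K., Hong, Y.: Highly connected triples and Mader's conjecture. J. Graph Theory 107, 478--484 (2024)

\bibitem{Lo} Lov\'asz, L.: A homology theory for spanning trees of a graph. Acta Math. Acad. Sci. Hungar. 30, 241--251 (1977)

\bibitem{Sch} Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)

\end{thebibliography}

\appendix

\section{Pairwise Nash Degrees}

\begin{proof}[of Corollary~\ref{c:conn}]
Since $\sum_{v\in V}(d(v)-2)=-2$, inequality~\eqref{e:deg} can be written as
\begin{equation}\label{e:cut}
|N[X]\setminus X|\ge\sum_{v\notin X}(2-d(v)).
\end{equation}
If $d$ has at most $k$ entries equal to $1$, the right side is at most $\min(k,n-|X|)$. If $H$ is $k$-connected, the left side is at least this number: either $N[X]=V$, or $N[X]\setminus X$ separates $H$. So Theorem~\ref{t:deg} applies.

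Conversely, suppose that $H$ is not $k$-connected. Then $H-Z$ is disconnected for some $Z$ with $1\le|Z|\le k-1$. Let $X$ be a component of $H-Z$, and choose $x\in X$ and $y\notin X\cup Z$. Put $d=1$ on $Z\cup\{y\}$, $d(x)=|Z|+1$, and $d=2$ elsewhere. This is a tree vector with $|Z|+1\le k$ entries equal to $1$. In~\eqref{e:cut} the left side is at most $|Z|$ and the right side is $|Z|+1$. So no equilibrium has these degrees.
\qed
\end{proof}

\section{Pairwise Nash Shapes}

\begin{proof}[of Proposition~\ref{p:sharp}]
Take $k+2$ disjoint cliques with $q+1$ nodes each, and add a set $Z$ of $k-1$ nodes adjacent to all other nodes. The resulting graph $H$ is $(k-1)$-connected and $\delta(H)\ge q$.

If $k=2$, then by Lemma~\ref{l:conn} each branch at the single node of $Z$ lies inside one clique. That node has degree at least $4$ in every equilibrium, so no equilibrium is a path.

Let $k\ge3$. Since $n\ge k(q+2)+1$, there is a tree of order $n$ with one fork and $k$ legs, each with more than $q+1$ positions. In an equilibrium of this shape each leg would be connected in $H$, by Lemma~\ref{l:conn}, and so it would meet $Z$. This is impossible, because the $k$ legs are disjoint.
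\qed
\end{proof}

\section{Efficiency and Complexity}

We use two standard facts; see~\cite[Chapters 44 and 48]{Sch}.\\
(P1) If $f$ is submodular, then so is its Dilworth truncation. This function has value $0$ at $\emptyset$, and its value at $X\ne\emptyset$ is the minimum of $\sum_if(X_i)$ over the partitions of $X$ into nonempty sets.\\
(P2) Given an integer polymatroid $\rho$ and $c\in\mathbb Z_{\ge0}^V$, take $c(v)$ copies of each $v$. The sets of copies whose vector of multiplicities is independent are the independent sets of a matroid. Its rank is $\min_{X\subseteq V}\bigl(\rho(X)+c(V\setminus X)\bigr)$.

\begin{proof}[of Proposition~\ref{p:poly}]
The function $f(X)=|N[X]|-2$ is submodular, so $\rho$ is submodular by (P1). On nonempty sets $f$ is nonnegative and nondecreasing. Hence restricting a partition to a subset does not increase its value, and $\rho$ is nondecreasing.

By the definition of $\rho$, a vector $a\in\mathbb Z_{\ge0}^V$ is independent if and only if $a(X)\le f(X)$ for all nonempty $X$. A spanning tree of $H$ is an equilibrium, so by Theorem~\ref{t:deg} there is an independent vector with sum $n-2$. As $\rho(V)\le f(V)=n-2$, we get $\rho(V)=n-2$. Thus $a$ is a base if and only if $d=a+1$ is a tree vector satisfying~\eqref{e:deg}, and Theorem~\ref{t:deg} finishes the proof.
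\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:opt}]
Form the matroid of (P2) with copies $v_1,\dots,v_{u(v)-1}$ of each node $v$, and let $L=\{v_j:v\in V,\ j\le l(v)-1\}$. By Proposition~\ref{p:poly}, an equilibrium within the bounds exists if and only if $L$ extends to an independent set of size $n-2$. This happens if and only if $L$ is independent and the matroid has rank $n-2$. These are the two conditions of the statement.

Give $v_j$ the weight $\pi_v(j+1)-\pi_v(j)$, which is nondecreasing in $j$. A base containing $L$, with multiplicities $a$, has weight at least $\sum_v\bigl(\pi_v(a(v)+1)-\pi_v(1)\bigr)$. Equality holds for the set formed by the first $a(v)$ copies of each $v$, which is also a base containing $L$. So a base of minimum weight among those containing $L$ gives an optimal degree vector $a+1$.

The matroid has fewer than $n^2$ elements, and independence is condition~\eqref{e:hall} with $A_v=N[v]$, which can be tested in polynomial time. Hence we can test $L$, and the greedy algorithm started from $L$ computes the rank and the required base in polynomial time. Theorem~\ref{t:deg} then constructs the equilibrium.
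\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:np}]
A placement of $V$ on $S$ can be checked by Theorem~\ref{t:AF}, so the problem is in NP. Dyer and Frieze~\cite{DF} proved that it is NP-complete to decide whether a graph $F$ with $2m$ nodes can be split into two connected sets of $m$ nodes.

Given $F$, build $H$ by adding a node $z$ adjacent to all of $F$ and a path $z\,y_1\cdots y_{m+1}$ on new nodes. Let $Y=\{y_1,\dots,y_{m+1}\}$. Let $S$ have one fork and three legs, with $m$, $m$ and $m+1$ positions.

Suppose that $F$ splits as required. Put $z$ on the fork and $y_1,\dots,y_{m+1}$, in this order, on the long leg. Put each half of $F$ on a short leg in breadth-first order, starting at the leaf. Every node of $F$ on a position of degree two then has a neighbour nearer to the leaf, and it has $z$ in its other branch. The conditions at $z$ and on $Y$ also hold, so we obtain an equilibrium.

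Conversely, take an equilibrium isomorphic to $S$, and let $c$ be the node on the fork. It has at least three participants, so $c\notin Y$. Each leg contains a participant of $c$ and is connected in $H$, by Lemma~\ref{l:conn}. If $c\in V(F)$, every leg that meets $Y$ must therefore contain $z$. Then one leg contains all the $m+2$ nodes of $Y\cup\{z\}$, which is impossible. So $c=z$, and each leg lies inside $V(F)$ or inside $Y$. Only one node of $Y$ is adjacent to $z$, so $Y$ is a single leg. The other two legs split $F$ into two connected sets of $m$ nodes.
\qed
\end{proof}

\end{document}
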